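\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Wasserstein lower bounds for the numerical approximation of ergodic
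stochastic differential equations out of equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of sampling the invariant distribution of a contractive stochastic
differential equation that consists of a fixed linear system in feedback with the gradient
of a smooth, strongly convex potential, in dimension proportional to $d$. For controllable
systems in which the noise does not act directly on the position we prove a dichotomy. If
one matrix identity holds, the invariant distribution is of Gibbs form and, by a recent
theorem on log-concave sampling, $d^{o(1)}$ gradient evaluations suffice. If the identity
fails, every algorithm needs a positive power of $d$, both in $2$-Wasserstein distance and in
total variation, even when it may evaluate all derivatives of the potential up to any fixed
order. In particular, the underdamped Langevin dynamics becomes polynomially hard as soon as
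two different temperatures are present. The supremum of the Wasserstein exponent over these
systems is exactly $1/3$, the exponent of the randomized midpoint method.
\end{abstract}

\section{Introduction}
Drawing a point from the invariant distribution of an ergodic stochastic differential
equation (SDE) is a basic task in statistics, molecular simulation and nonequilibrium
physics. In many models the only nonlinearity is the gradient of a potential $f$, and the
cost of a sampler is the number of times it evaluates $\nabla f$. One example is the
underdamped Langevin dynamics of two groups of particles in contact with baths at
temperatures $T_1,T_2>0$,
\begin{equation}\label{eq:two}
dv_i=-2v_i\,dt-L^{-1}\nabla_{x_i}f(x_1,x_2)\,dt+2\sqrt{T_i/L}\,dW_i,\qquad dx_i=v_i\,dt,\qquad i=1,2,
\end{equation}
where $x_i,v_i\in\R^d$ and $L$ is the Lipschitz constant of $\nabla f$. Another is a
gradient flow driven by coloured noise of order $k\geq1$,
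\begin{equation}\label{eq:colour}
dx=(w_1-\nabla f(x))\,dt,\qquad dw_j=(w_{j+1}-w_j)\,dt\quad(j<k),\qquad dw_k=-w_k\,dt+dW.
\end{equation}
When $T_1=T_2$, the invariant distribution of \eqref{eq:two} is a Gibbs distribution. When
$T_1\neq T_2$, \eqref{eq:two} is a simple model of heat conduction (cf.\ \cite{EPR}), and
\eqref{eq:colour} with $k=1$ is a standard model of active matter \cite{Fodor}. For these
two models no general formula for the invariant density is known.

For Gibbs distributions with $f$ smooth and strongly convex much has been proved. We fix the
condition number and omit logarithms. Discretizations of the underdamped dynamics reach
accuracy $\epsilon$ in the Wasserstein distance $W_2$ with $d^{1/2}\epsilon^{-1}$
evaluations \cite{CCBJ}, or with $d^{1/3}\epsilon^{-2/3}$ in the case of the randomized
midpoint method \cite{SL}, whose pathwise accuracy is optimal \cite{CLW}. Sanz-Serna and
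Zygalakis \cite{SZ} placed estimates of this kind in a common framework. They wrote the SDE
as a linear system in feedback with $\nabla f$ and showed that contractivity and a strong
local error bound imply a bound in $W_2$. They also obtained the rate
$d^{1/4}\epsilon^{-1/2}$ under a condition on third derivatives; see the correction
\cite{PW}. Their general theorem does not use the form of the invariant density, and the
estimates it gives are polynomial in $d$.

It has since become clear that, for Gibbs distributions, strong order does not determine the
cost of sampling. The rate $d^{1/4}\epsilon^{-1/2}$ is attained without any bound on third
derivatives \cite{CCLZ}, and $d^{o(1)}$ evaluations are in fact enough \cite{OAI}. The known
lower bounds are correspondingly small: of order $\log d$ for Gaussians \cite{CPLLN} and
$\exp(c\log^{1/3}d)$ in general \cite{ZS}. One may therefore suspect that polynomial cost is
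an artefact of pathwise analysis for all the SDEs in the framework of \cite{SZ}.

We show that this is not so. Consider the contractive, controllable state-space systems in
which, as in \eqref{eq:two} and \eqref{eq:colour}, the noise does not enter the equation for
$x$. We prove that such a system can be sampled at subpolynomial cost \emph{if and only if}
its invariant distribution is of Gibbs form for every $f$. For the two examples this gives
the following.
\begin{itemize}
\item For \eqref{eq:two}, $d^{o(1)}$ evaluations suffice if $T_1=T_2$. If $T_1\neq T_2$,
every algorithm needs $d^{1/17-o(1)}$ evaluations for constant accuracy in $W_2$, and
$d^{1/12-o(1)}$ in total variation.
\item For \eqref{eq:colour}, the exponents in the two lower bounds are $(2k-1)/(6k+5)$ and
$(2k-1)/(4k+2)$. The first tends to $1/3$ as $k$ grows, and the randomized midpoint method
attains $1/3$ on every system in the class.
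\end{itemize}

The proof uses several ideas from earlier work.
\begin{itemize}
\item The closest argument is that of Zhou and Suzuki \cite{ZS}. They also perturb a
quadratic potential by a Gaussian field, condition the field on the queries, and separate
the target from the output by a test that depends on the field. A rank argument limits what
the algorithm can achieve. Their targets are Gibbs distributions, for which no polynomial
bound can hold. Our test is of a different kind: it inspects the field along the \emph{past
trajectory} of the sample.
\item Our rank bound comes from writing a kernel as a square, a device used for quadrature
lower bounds in \cite{Vyb}.
\item Since no density is available, we analyse the invariant distribution by Gaussian
integration by parts with respect to the potential. The term that survives is an Onsager
reaction term, as in the theory of spin glasses \cite{TAP}.
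\end{itemize}

What is new in this paper is:
\begin{enumerate}
\item A polynomial lower bound, for all adaptive randomized algorithms and for every system
in the class that is not of Gibbs type. It holds for potentials with condition number
arbitrarily close to that of a quadratic, and for oracles of any fixed order. We know of no
earlier polynomial lower bound for sampling an invariant distribution from the gradient of a
well-conditioned, strongly convex potential.
\item The resulting algebraic characterization of the systems of subpolynomial cost.
\item The optimality \emph{in distribution}, over the class, of the exponent of the
randomized midpoint method.
\end{enumerate}
The two upper bounds that complete the picture are adaptations of \cite{SL,SZ} and
\cite{OAI}.

Section~\ref{sec:prel} fixes the notation and the model of computation.
Section~\ref{sec:sdes} describes the SDEs and Section~\ref{sec:upper} gives the upper
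bounds. The main results are in Section~\ref{sec:main} and are applied to \eqref{eq:two} and
\eqref{eq:colour} in Section~\ref{sec:appl}. The longer proofs are collected in
Section~\ref{sec:final}.

Three questions are left open: the exact exponent of an individual system, the cost of
sampling the $x$-marginal alone, and the case where the noise acts directly on $x$.

\section{Preliminaries}\label{sec:prel}
\subsection{Smoothness properties of $f$}
We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of matrices and
multilinear forms. Fix $0<m<L$ and an integer $q\geq1$. The class $\calF_d$ consists of the
$C^\infty$ functions $f:\R^{qd}\to\R$ with
\[
f(0)=0,\qquad \nabla f(0)=0,\qquad mI\preceq\nabla^2f(x)\preceq LI\quad\text{for all }x.
\]

\subsection{Distances}
The distance $W_2(\pi_1,\pi_2)$ is the infimum of
$\|X_1-X_2\|_{L^2}=(\E\|X_1-X_2\|^2)^{1/2}$ over all couplings of $\pi_1$ and $\pi_2$. For
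$P\succ0$, the distance $W_P$ is defined in the same way from $\|\xi\|_P^2=\xi^TP\xi$. We
put $\TV(\pi_1,\pi_2)=\sup_E|\pi_1(E)-\pi_2(E)|$.

\subsection{Algorithms and their cost}
Fix an integer $r\geq1$. A \emph{query} at $z\in\R^{qd}$ returns
$f(z),\nabla f(z),\dots,\nabla^rf(z)$. An algorithm knows everything about the SDE except
$f$. Its query points and its output are measurable functions of a random seed and of the
earlier answers; there is no other restriction on its computations. Let $\pi_f$ be the
invariant distribution. We denote by $n_W(d,\epsilon)$ the least $n$ for which some
algorithm, making at most $n$ queries on every run, has an output law within $W_2$ distance
$\epsilon$ of $\pi_f$ for all $f\in\calF_d$. The number $n_{\TV}(d,\epsilon)$ is defined
similarly. Our upper bounds use gradients only.

The positive constants $c,K$, which change from line to line, and the symbols $O(\cdot)$,
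$o(\cdot)$ may depend on $m$, $L$, $r$ and the matrices of the system. They are uniform in
$n$, $f$ and the algorithm. Limits are taken as $d\to\infty$, and $\Lambda=\log d$.

\section{Stochastic differential equations}\label{sec:sdes}
\subsection{State-space form}
Following \cite[Section 3]{SZ}, we consider
\begin{equation}\label{eq:sde}
d\xi=\big(A\xi+B\nabla f(x)\big)\,dt+\sigma\,dW,\qquad x=C\xi,\qquad \xi\in\R^{Nd}.
\end{equation}
The matrices $A$, $B$, $C\neq0$ and $\sigma$ have sizes $N\times N$, $N\times q$,
$q\times N$ and $N\times N'$ and do not depend on $d$. They act on vectors made of blocks in
$\R^d$ through their Kronecker products with $I_d$. We write $\Tr$ for the trace of such a
small matrix and $\tr$ for the trace on $\R^{qd}$, and set $D=\sigma\sigma^T/2$. The next
three assumptions are in force throughout.

\begin{assumption}[contractivity]\label{as1}
There are $\lambda>0$ and an $N\times N$ matrix $P\succ0$ such that
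\[
\lambda P+P(A+B\calH C)+(A+B\calH C)^TP\preceq0
\]
for all $d$ and all symmetric $qd\times qd$ matrices $\calH$ with $mI\preceq\calH\preceq LI$.
\end{assumption}

This is the condition in \cite[Proposition 3.8]{SZ}. It implies that \eqref{eq:sde} has a
unique invariant distribution $\pi_f$, with second moment at most $Kd$. It also implies that
the fundamental matrices of the variational equation over an interval of length $t$ have
norm at most $Ke^{-\lambda t/2}$.

\begin{assumption}[no direct noise on $x$]\label{as2}
$C\sigma=0$.
\end{assumption}

Choose a symmetric $q\times q$ matrix $H$ with $mI\prec H\prec LI$, and let
$f_0(x)=x^THx/2$. For $f=f_0$ the SDE is linear, with the stable drift matrix $A_0=A+BHC$.
Its stationary covariance $\Sigma$ solves
\begin{equation}\label{eq:lyap}
A_0\Sigma+\Sigma A_0^T+2D=0.
\end{equation}

\begin{assumption}[controllability]\label{as3}
$H$ has been chosen so that $\Sigma\succ0$.
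\end{assumption}

This is the Kalman rank condition for $(A_0,\sigma)$. It shows that our lower bounds are not
caused by directions that the noise fails to reach.

\begin{example}\label{ex:two}
System \eqref{eq:two} has $q=2$, $N=4$, $C\sigma=0$ and $CB=0$. Its drift is that of the
usual underdamped dynamics, so Assumption~\ref{as1} holds with $\lambda=m/L$ by
\cite[Example 3.12]{SZ}. Take $H=h_0I_2$ with $h_0=(m+L)/2$. Then $\Sigma$ is diagonal, with
entries $T_i/L$ for $v_i$ and $T_i/h_0$ for $x_i$.
\end{example}

\begin{example}\label{ex:colour}
System \eqref{eq:colour} has $q=1$, $N=k+1$, $CB=-1$, and $CA^j\sigma=0$ for $0\leq j<k$. It
is a chain driven at one end, so it is controllable. In the variables
$(x,Qw_1,\dots,Q^kw_k)$ the couplings have size $1/Q$. Hence Assumption~\ref{as1} holds with
$P=\operatorname{diag}(1,Q^2,\dots,Q^{2k})$ and $Q$ large.
\end{example}

\subsection{Equilibrium}
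We say that the system is \emph{at equilibrium} if
\begin{equation}\label{eq:eq}
B=\beta A_0\Sigma C^T\qquad\text{for some }\beta\in\R.
\end{equation}
Under our assumptions, this is the fluctuation--dissipation structure of
\cite[Propositions 3.4 and 3.5]{SZ}, with an arbitrary inverse temperature $\beta$. The next
result, proved in Section~\ref{sec:proofeq}, shows in particular that the property does not
depend on the choice of $H$.

\begin{proposition}\label{prop:eq}
Condition \eqref{eq:eq} holds if and only if there are $\beta\in\R$ and a symmetric
$N\times N$ matrix $S$ such that, for all $d$ and $f\in\calF_d$, $\pi_f$ has density
proportional to $e^{-U}$, where
\[
U(\xi)=\beta f(C\xi)+\xi^TS\xi/2.
\]
In that case $cI\preceq\nabla^2U\preceq KI$.
\end{proposition}

\section{Discretizations and other samplers}\label{sec:upper}
\subsection{The randomized midpoint method}
The method of \cite{SL} extends to \eqref{eq:sde} as follows. To take a step of length $h$
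from $\xi$, draw $\tau$ uniformly from $[0,h]$, let
$\xi^\flat(t)=e^{tA}\xi+\int_0^te^{(t-u)A}\sigma\,dW(u)$, and set
\[
\widetilde\xi=\xi^\flat(\tau)+\tau B\nabla f(C\xi),\qquad
\psi_h(\xi)=\xi^\flat(h)+he^{(h-\tau)A}B\nabla f(C\widetilde\xi).
\]

\begin{proposition}\label{prop:rm}
For each $n\geq2$ there is an algorithm with at most $n$ gradient evaluations whose $W_2$
error is at most $K\sqrt d\,(n^{-1}\log n)^{3/2}$ for all $f\in\calF_d$.
\end{proposition}

\begin{proof}
We argue as in \cite[Theorem 5.2]{SZ}. Start from $\xi_0=0$. Couple the iterate $\xi_j$ with
$\widehat\xi\sim\pi_f$ optimally for $W_P$, and call the distance $w_j$. Let $\xi(t)$ be the
exact solution from $\widehat\xi$. Since $C\sigma=0$, we have
$\|x(t)-x(0)\|_{L^2}\leq Kt\sqrt d$. So the predictor computed from $\widehat\xi$ is within
$Kh^2\sqrt d$ of $\xi(\tau)$ in $L^2$. It follows that
$\psi_h(\widehat\xi)-\xi(h)=\alpha_h+\beta_h$, where $\|\beta_h\|_{L^2}\leq Kh^3\sqrt d$ and
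\[
\alpha_h=he^{(h-\tau)A}B\nabla f(x(\tau))-\int_0^he^{(h-t)A}B\nabla f(x(t))\,dt .
\]
The term $\alpha_h$ has mean zero with respect to $\tau$, and
$\|\alpha_h\|_{L^2}\leq Kh^2\sqrt d$. With $u=\xi_j-\widehat\xi$ and an averaged Hessian
$\calH$,
\[
\psi_h(\xi_j)-\psi_h(\widehat\xi)=u+h(A+B\calH C)u+O(h^2\|u\|).
\]
Assumption~\ref{as1} and the orthogonality of $u$ and $\alpha_h$ give, for small $h$,
\[
w_{j+1}^2\leq(1-\lambda h/2)w_j^2+Kh^3\sqrt d\,w_j+Kh^4d\leq(1-\lambda h/4)w_j^2+Kh^4d.
\]
Take $\lfloor n/2\rfloor$ steps with $h$ a large multiple of $n^{-1}\log n$. For bounded $n$
it is enough to return $0$.
\end{proof}

\subsection{Systems at equilibrium}
We quote the theorem on noisy near-quadratic sampling from \cite[Section 2]{OAI}, with
centre $0$ and scale $1$. It is not used in the lower bounds.

\begin{theorem}[\cite{OAI}]\label{theo:oai}
Fix $0<\nu<1$, an integer $K_0\geq2$, and $t>0$ with $160(K_0+2)t<1$. For every large
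dimension $d'$ there is a randomized procedure with the following property, where
$\delta=(d')^{-\nu}$. Let $F\in C^2(\R^{d'})$ have a $\delta$-Lipschitz gradient, and let
$\gamma_F$ have density proportional to $\exp(-\|z\|^2/2-F(z))$. The procedure evaluates
$\nabla F$ at most $\operatorname{polylog}(d')\,\delta^{-t}$ times, and its output law is
within total variation distance
$\operatorname{polylog}(d')\,\delta^{K_0}(\sqrt{d'}+\|\nabla F(0)\|)$ of $\gamma_F*N(0,I)$.
\end{theorem}

The reduction that gives the next result is also due to \cite{OAI}. We repeat it in
Section~\ref{sec:proofsub}, because we need an arbitrary fixed condition number and the
distance $W_2$.

\begin{proposition}\label{prop:sub}
Let the system be at equilibrium and fix $\nu,K_1>0$. For large $d$, both
$n_W(d,d^{-K_1})$ and $n_{\TV}(d,d^{-K_1})$ are at most $d^{\nu}$.
\end{proposition}

\section{A general theorem}\label{sec:main}
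\begin{theorem}\label{theo:main}
Let Assumptions~\ref{as1}--\ref{as3} hold. Fix $\epsilon\in(0,1)$ and the order $r$ of the
queries.
\begin{enumerate}[(i)]
\item If \eqref{eq:eq} holds, then $n_W(d,\epsilon)$ and $n_{\TV}(d,\epsilon)$ are at most
$d^{o(1)}$.
\item If \eqref{eq:eq} fails, then
\[
d^{1/19-o(1)}\leq n_W(d,\epsilon)\leq d^{1/3+o(1)},\qquad n_{\TV}(d,\epsilon)\geq d^{1/14-o(1)}.
\]
\item For every $\nu>0$ there is a system satisfying the assumptions, with $q=1$, for which
$n_W(d,\epsilon)\geq d^{1/3-\nu}$ and $n_{\TV}(d,\epsilon)\geq d^{1/2-\nu}$ for large $d$.
\end{enumerate}
\end{theorem}

The lower bounds follow from a quantitative statement. We divide the systems that are not at
equilibrium into three cases; the third does not occur if $q=1$. In case I, $k\geq1$ is any
integer such that $CA^j\sigma=0$ for $0\leq j<k$. In cases II and III we take $k=1$. Put
$\theta=(2k+1)/(2k-1)$, and define $p$ and $\bar p=p+\theta-1/2$ by the table.
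\begin{center}
\begin{tabular}{c|l|c|c}
case & condition & $p$ & $\bar p$\\ \hline
I & $\Tr(CB)\neq0$ & $\theta$ & $3/2+4/(2k-1)$\\
II & $CB=0$ & $6$ & $17/2$\\
III & $\Tr(CB)=0$, $CB\neq0$ & $7$ & $19/2$
\end{tabular}
\end{center}

\begin{theorem}\label{theo:lower}
Suppose that \eqref{eq:eq} fails, that $d$ is large, and that
\begin{equation}\label{eq:range}
1\leq n^p\leq\sqrt d\,\Lambda^{-45}.
\end{equation}
For every algorithm that makes at most $n$ queries there is $f\in\calF_d$ for which the
output law $\widehat\pi$ satisfies
\[
\TV(\widehat\pi,\pi_f)\geq1-o(1),\qquad W_2(\widehat\pi,\pi_f)\geq\sqrt d\;n^{-\bar p}\Lambda^{-45}.
\]
\end{theorem}

Some comments may help in reading the proof.
\begin{itemize}
\item Perturb $f_0$ by a random field with correlation length $\ell\sqrt d$. The position
moves at speed of order $\sqrt d$, so it meets a fresh part of the field after each time
$\ell$. The present state determines the past positions, to within one correlation length,
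over the longer time $\ell^{2/(2k+1)}$. A single sample from $\pi_f$ thus identifies about
$\ell^{-1/\theta}$ well separated points.
\item Out of equilibrium, the field is unusually large at nearly all of these points
(Lemma~\ref{lem:record}). An algorithm with $n$ queries can only exhibit $O(n)$ such points
(Lemma~\ref{lem:peaks}).
\item At equilibrium the density depends on the field only through its value at the present
position, so no such record of the past exists.
\item The hard potentials satisfy $\sup\|\nabla^2f-H\|\to0$ and $\sup\|\nabla^3f\|\to0$; see
\eqref{eq:gsmall}. Neither a narrow range of Hessians nor the third-derivative bound of
\cite[Assumption 2.3]{SZ} affects the result.
\end{itemize}

\subsection{The hard potentials}
For $q\times N$ matrices define $\langle a,a'\rangle_\Sigma=\Tr(a\Sigma a'^T)$, with norm
$\|a\|_\Sigma$. Let $V=CA_0$, which is nonzero because $A_0$ is invertible. By
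\eqref{eq:lyap} and $DC^T=0$,
\[
\langle a,V\rangle_\Sigma=-\Tr(aA_0\Sigma C^T).
\]
The failure of \eqref{eq:eq} therefore says that the linear form $a\mapsto\Tr(aB)$ is not a
multiple of $a\mapsto\langle a,V\rangle_\Sigma$. In cases II and III we fix $a_0$ with
\begin{equation}\label{eq:a0}
\langle a_0,V\rangle_\Sigma=0,\qquad \Tr(a_0B)\neq0.
\end{equation}
In case I we take $a_0=0$. The parameters of the construction are
\[
\ell=(\Lambda^4n)^{-\theta},\qquad b=\ell\sqrt d,\qquad s_*=(\ell/\Lambda)^{2/(2k+1)},\qquad
M=\Big\lfloor\frac{s_*}{2\Lambda^2\ell}\Big\rfloor,\qquad
\rho=\frac{\eta\,\ell^2\sqrt d}{\Lambda^2},
\]
where $\eta=1$ in cases I and II, and $\eta=\ell^{1/3}$ in case III. We also set
\[
\omega_0=\Tr\big((C+\ell a_0)B\big),\qquad
\mu=\frac{\rho\,\omega_0}{\ell}\int_{\R}e^{-\|a_0+\tau V\|_\Sigma^2/2}\,d\tau .
\]
Here $|\omega_0|\geq c$ in case I and $|\omega_0|\geq c\ell$ in the other cases. Note that
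$\theta\leq3$, $\theta\leq p\leq7$ and $s_*/\ell\geq\Lambda^{10/3}n$. Thus, for large $d$,
\eqref{eq:range} gives
\begin{equation}\label{eq:sizes}
\ell\leq\Lambda^{-4},\qquad b\geq1,\qquad s_*=o(1),\qquad \Lambda n\leq M\leq\sqrt d,\qquad
|\mu|\geq c\sqrt d\,n^{-p}\Lambda^{-30}\geq\Lambda^2 .
\end{equation}

Let $\phi$ be the smooth centred Gaussian field on $\R^{qd}$ with covariance
\[
\calK(x,y)=\exp\big(-\|x-y\|^2/(2b^2)\big).
\]
Let $\chi(x)=\chi_0\big(\|x\|/(\|C\|_\Sigma\sqrt d)\big)$, where $\chi_0$ is a fixed smooth
function that is supported in $[1/4,4]$ and equals $1$ on $[1/2,2]$. The random potential is
\[
f=f_0+g,\qquad g=\rho\chi\phi .
\]
We measure the size of the field by the seminorm
\[
\calN=\frac1{\Lambda\sqrt d}\max_{0\leq j\leq3}\ \sup_{\|x\|\leq d}b^j\|\nabla^j\phi(x)\| .
\]

\subsection{The test}
Define
\[
a(s)=(C+\ell a_0)e^{-sA_0},\qquad a_j=a\big(s_*/2+j\Lambda^2\ell\big)\quad(1\leq j\leq M),\qquad
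\Phi(\xi)=\big(\phi(a_j\xi)\big)_{j=1}^M .
\]
The point $a(s)\xi$ is an estimate of the position $s$ time units ago, shifted sideways by
the term in $a_0$. Let
\[
\calS=\big\{\xi\in\R^{Nd}:\ \|\xi\|^2\leq4d\Tr\Sigma,\ \ \|V\xi\|^2\geq d\|V\|_\Sigma^2/4\big\}.
\]
On $[0,s_*]$ we have $a'(s)=-V+o(1)$. Hence, for large $d$,
\begin{equation}\label{eq:sep}
\|a_j\xi\|\leq d,\qquad \|a_i\xi-a_j\xi\|\geq c\Lambda^2b\geq\Lambda b\qquad(\xi\in\calS,\ i\neq j).
\end{equation}
The following three lemmas are proved in
Sections~\ref{sec:proofsize}--\ref{sec:proofpeaks}.

\begin{lemma}\label{lem:size}
With probability $1-o(1)$ the field is \emph{regular}, meaning that $\calN<1/2$ and
$\sup_{\calS}\|\Phi'\|\leq\Lambda/\ell$. Whenever $\calN\leq1$,
\begin{equation}\label{eq:gsmall}
\sup_x\|\nabla^jg(x)\|\leq K\eta\,b^{2-j}/\Lambda,\qquad j=1,2,3,
\end{equation}
and so $f\in\calF_d$ for large $d$.
\end{lemma}

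\begin{lemma}[the invariant distribution]\label{lem:record}
On the event $\{\calN<1/2\}$ let $\xi$ have law $\pi_f$, given $\phi$. Then
\[
\max_{j\leq M}\E\Big[\mathbf 1_{\{\calN<1/2\}}\big(\phi(a_j\xi)-\mu\big)^2\Big]=o(\mu^2).
\]
Moreover, with probability $1-o(1)$ the set $\calS$ contains the ball of radius $c\sqrt d$
around $\xi$.
\end{lemma}

\begin{lemma}[the algorithm]\label{lem:peaks}
Let $Y$ be the output of an algorithm that makes at most $n$ queries to $f$. The probability
that $\calN\leq1$, $Y\in\calS$, and $|\phi(a_jY)|\geq2\Lambda$ for more than
$\binom{qN+r}{r}n$ indices $j$ is $o(1)$.
\end{lemma}

Here the algorithm is extended in any measurable way, still with at most $n$ queries, to
potentials outside $\calF_d$.

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Put $\Delta=2\sqrt d\,n^{-\bar p}\Lambda^{-45}$ and $\mathbf 1=(1,\dots,1)\in\R^M$. Consider
the two sets, depending on $\phi$,
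\begin{align*}
\calE&=\big\{\xi:\ \text{the closed ball of radius $\Delta$ around $\xi$ lies in }\calS,\ \
\|\Phi(\xi)-\mu\mathbf 1\|\leq|\mu|\sqrt M/4\big\},\\
\calE'&=\big\{\xi\in\calS:\ \|\Phi(\xi)-\mu\mathbf 1\|\leq|\mu|\sqrt M/2\big\}.
\end{align*}
Lemmas~\ref{lem:size} and \ref{lem:record} and Markov's inequality give
$\E[\mathbf 1_{\rm regular}\,\pi_f(\calE)]=1-o(1)$.

If $Y\in\calE'$, at most $4M/9$ indices satisfy $|\phi(a_jY)|<|\mu|/4$. By \eqref{eq:sizes},
more than $\Lambda n/2$ indices then satisfy $|\phi(a_jY)|\geq2\Lambda$.
Lemma~\ref{lem:peaks} shows that $\E[\mathbf 1_{\rm regular}\,\widehat\pi(\calE')]=o(1)$.
Hence there is a regular realization of $\phi$ with
\begin{equation}\label{eq:gap}
\pi_f(\calE)-\widehat\pi(\calE')\geq1-o(1).
\end{equation}
As $\calE\subset\calE'$, this proves the bound in total variation.

By \eqref{eq:sizes} and $\ell\geq n^{-\theta}\Lambda^{-12}$,
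\[
\frac{|\mu|\sqrt M}{4}\cdot\frac{\ell}{\Lambda}\geq c\sqrt d\,n^{-p+1/2-\theta}\Lambda^{-43}\geq\Delta .
\]
Regularity now implies that every point within distance $\Delta$ of $\calE$ belongs to
$\calE'$. By \eqref{eq:gap}, any coupling of $\pi_f$ and $\widehat\pi$ moves a mass $1-o(1)$
by more than $\Delta$. Thus $W_2(\widehat\pi,\pi_f)\geq\Delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Part (i) is Proposition~\ref{prop:sub}, and the upper bound in (ii) is
Proposition~\ref{prop:rm}. Since $\bar p>p$, Theorem~\ref{theo:lower} gives
\begin{equation}\label{eq:exponents}
n_W(d,\epsilon)\geq d^{1/(2\bar p)-o(1)},\qquad n_{\TV}(d,\epsilon)\geq d^{1/(2p)-o(1)} .
\end{equation}
The inequalities $\bar p\leq19/2$ and $p\leq7$ complete (ii). At equilibrium
$CB=\beta CA_0\Sigma C^T$ is skew-symmetric, by \eqref{eq:lyap}. So the systems of
Example~\ref{ex:colour} are out of equilibrium, and they belong to case I. Letting
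$k\to\infty$ proves (iii).
\end{proof}

\section{Application to Langevin dynamics}\label{sec:appl}
\subsection{Two temperatures}
In Example~\ref{ex:two}, both $B$ and $A_0\Sigma C^T$ vanish in the rows that correspond to
$x$. In the rows that correspond to $v$ they equal $-I_2/L$ and
$-\operatorname{diag}(T_1,T_2)/L$ respectively. So \eqref{eq:eq} holds exactly when
$T_1=T_2$, and otherwise the system belongs to case II.

\begin{corollary}
Fix $\epsilon\in(0,1)$ and consider \eqref{eq:two}. If $T_1=T_2$, then $n_W(d,\epsilon)$ and
$n_{\TV}(d,\epsilon)$ are at most $d^{o(1)}$. If $T_1\neq T_2$, then
$n_W(d,\epsilon)\geq d^{1/17-o(1)}$ and $n_{\TV}(d,\epsilon)\geq d^{1/12-o(1)}$.
\end{corollary}

In the two situations the drift is the same, and so are the contraction rate and the oracle.
The strong error estimates of \cite{SL,SZ} have the same form in both, and cannot detect the
difference in cost.

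\begin{rem}[an order barrier]
Suppose that $T_1\neq T_2$. By Theorem~\ref{theo:lower}, no family of algorithms has an error
bound $K\sqrt d\,n^{-p'}$ with $p'>17/2$ that holds for all $d$, $n$ and $f\in\calF_d$. This
covers adaptive and randomized schemes, and those that use Hessians or automatic
differentiation of the drift.
\end{rem}

\subsection{Coloured noise}
\begin{corollary}\label{cor:colour}
Let $e_n$ be the smallest worst-case $W_2$ error that can be achieved for \eqref{eq:colour}
with $n$ queries. For large $d$ and $2\leq n\leq(\sqrt d\,\Lambda^{-45})^{(2k-1)/(2k+1)}$,
\[
\Lambda^{-45}\,\sqrt d\;n^{-3/2-4/(2k-1)}\ \leq\ e_n\ \leq\ K\sqrt d\;n^{-3/2}(\log n)^{3/2}.
\]
\end{corollary}

\begin{rem}
The lower bound of order $\sqrt d\,n^{-3/2}$ in \cite{CLW} concerns the approximation of a
prescribed path, and it does not constrain the sampling of a Gibbs distribution \cite{CCLZ}.
Corollary~\ref{cor:colour} shows that, out of equilibrium, sampling can be almost as hard as
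following the path. Auxiliary variables that make $x(t)$ smoother are often introduced to
ease the integration \cite[Remark 3.3]{SZ}. Here they strengthen the lower bound, because
they allow a longer stretch of the past to be read from the present state.
\end{rem}

\section{Additional results and proofs}\label{sec:final}
\subsection{Proof of Proposition~\ref{prop:eq}}\label{sec:proofeq}
For $f\in\calF_d$ let $g=f-f_0$, $U=\xi^T\Sigma^{-1}\xi/2+\beta g(C\xi)$ and
$\varrho=e^{-U}$. This corresponds to $S=\Sigma^{-1}-\beta C^THC$. The matrix
$R=A_0\Sigma+D$ is skew-symmetric, and $DC^T=0$. With $B'=B-\beta A_0\Sigma C^T$, the
probability current is
\[
(A_0\xi+B\nabla g)\varrho-D\nabla\varrho=(R\Sigma^{-1}\xi+B\nabla g)\varrho
=-R\nabla\varrho+\varrho\,B'\nabla g .
\]
The first term on the right is divergence free. So $\varrho$ solves the stationary
Fokker--Planck equation if and only if $\nabla\cdot(\varrho\,B'\nabla g(C\xi))=0$.

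Suppose that $B'=0$, and put $Q(\calH)=\Sigma^{-1}+\beta C^T(\calH-H)C$ for
$mI\preceq\calH\preceq LI$. Whenever $Q(\calH)\succ0$, its inverse is the stationary
covariance for the quadratic potential with Hessian $\calH$. By Assumption~\ref{as1} this
covariance has norm at most $K$, so that $Q(\calH)\succeq cI$. Since $Q(H)\succ0$,
continuity along segments gives $Q(\calH)\succeq cI$ for every admissible $\calH$. As
$\nabla^2U=Q(\nabla^2f)$, the Hessian bounds follow. In particular $\varrho$ is integrable,
and after normalization it is the invariant density.

Conversely, suppose that $\pi_f$ always has the stated form. The choice $f=f_0$ identifies
$S$ as above. Take $d=1$ and a small, compactly supported $g$ that vanishes near $0$ and has
constant gradient $u$ near a point $C\xi_0\neq0$. Then
$(B'u)^T(\Sigma^{-1}\xi+\beta C^Tu)=0$ for all $\xi$ near $\xi_0$. Hence $B'u=0$ for all
small $u$, and $B'=0$.

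\subsection{Proof of Proposition~\ref{prop:sub}}\label{sec:proofsub}
By Proposition~\ref{prop:eq}, $\pi=\pi_f\propto e^{-U}$, where
$\alpha I\preceq\nabla^2U\preceq\bar\alpha I$ for some constants $\alpha,\bar\alpha>0$, and
$\nabla U(0)=0$. Write $\pi^h=\pi*N(0,hI)$. Given $y$ and $h$, let $F(z)=U(y+\sqrt hz)$ and
$Z\sim\gamma_F*N(0,I)$. If $X\sim\pi$, the conditional law of $X$ given $X+W(h)=y$ is the
image of $\gamma_F$ under $z\mapsto y+\sqrt hz$. This yields two moves.
\begin{itemize}
\item The move $y\mapsto y+\sqrt hZ$ is a step of the proximal sampler. It preserves $\pi^h$
and contracts $W_2$ by the factor $(1+\alpha h)^{-1}$ \cite{LST,CCSW}.
\item The move $y\mapsto y+\sqrt hZ/2$ samples $X+W(h/2)$ given $X+W(h)=y$. It maps $\pi^h$
to $\pi^{h/2}$ and, by the same coupling, does not increase $W_2$.
\end{itemize}
We may assume $\nu<1$. Let $\delta=(Nd)^{-\nu/2}$ and $h=\delta/\bar\alpha$. Starting from
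$0$, apply the first move $O(\delta^{-1}\Lambda)$ times. Each application ends by adding
$N(0,hI)$ noise, so the total variation distance to $\pi^h$ falls below any prescribed power
of $1/d$. Then apply the second move $O(\Lambda)$ times, halving $h$ each time. Pinsker's
inequality for translates of $\pi$ gives $\TV(\pi^h,\pi)\leq K\sqrt{hd}$, so the final law
is equally close to $\pi$.

Along this ideal chain $\E\|\nabla F(0)\|\leq K\sqrt d$. Replace each $Z$ by the output of
Theorem~\ref{theo:oai}. The total variation errors add, and their sum is below any
prescribed power of $1/d$ if $K_0$ is large. The cost is
$\operatorname{polylog}(d)\,\delta^{-1-t}\leq d^\nu$. Finally, project the output onto the
ball of radius $d$. Since $\pi$ has Gaussian tails, a total variation error $\epsilon'$ then
gives a $W_2$ error of at most $2d\sqrt{\epsilon'}+Ke^{-d}$.

\subsection{Proof of Lemma~\ref{lem:size}}\label{sec:proofsize}
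We use the following case of Dudley's entropy bound. Let a centred Gaussian process be
indexed by a subset of a ball of radius $Kd$ in dimension at most $Kd$. Suppose that its
variances are at most $K$, and that its $L^2$ increments are at most $Kd$ times the
Euclidean distance. Then the supremum of its absolute value has expectation
$O(\sqrt{d\Lambda})$. By Markov's inequality, the supremum is less than $\Lambda\sqrt d/2$
with probability $1-o(1)$.

Applying this to $b^j\nabla^j\phi(x)[u_1,\dots,u_j]$, with $\|x\|\leq d$ and unit vectors
$u_i$, gives $\calN<1/2$. Next apply it to
\[
b\sum_{j=1}^Mw_j\,\nabla\phi(a_j\xi)^Ta_ju,\qquad \xi\in\calS,\quad\|u\|=\|w\|=1 .
\]
With $z=(y-x)/b$ we have
\begin{equation}\label{eq:gradcov}
\E\big[\nabla\phi(y)\nabla\phi(x)^T\big]=b^{-2}(I-zz^T)e^{-\|z\|^2/2},\qquad
\E\big[\nabla\phi(y)\phi(x)\big]=-b^{-1}z\,e^{-\|z\|^2/2}.
\end{equation}
By \eqref{eq:sep} the variances are at most $K(1+M\Lambda^2e^{-\Lambda^2/2})\leq K$. We
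obtain $b\sup_{\calS}\|\Phi'\|\leq\Lambda\sqrt d$, which is the second condition of
regularity.

Finally, $\|\nabla^j\chi\|\leq Kd^{-j/2}\leq Kb^{-j}$. When $\calN\leq1$, Leibniz's rule
gives $\|\nabla^jg\|\leq K\rho\Lambda\sqrt d\,b^{-j}$, which is \eqref{eq:gsmall}. Also $g$
vanishes near $0$ and $mI\prec H\prec LI$, so $f\in\calF_d$ for large $d$.

\subsection{Proof of Lemma~\ref{lem:record}}\label{sec:proofrecord}
Fix $s\in[s_*/2,s_*]$ and write $a=a(s)$. All estimates are uniform in $s$. There are five
steps.

\emph{First step: a stationary solution.} Let $W$ be a two-sided Brownian motion independent
of $\phi$. Let $\xi^0(t)=\int_{-\infty}^te^{(t-u)A_0}\sigma\,dW(u)$ be the stationary
solution for $f_0$, and put $x^0=C\xi^0$. For $\calN\leq1$ consider the equation
\[
e(t)=\int_{-\infty}^te^{(t-u)A_0}B\nabla g\big(x^0(u)+Ce(u)\big)\,du .
\]
By \eqref{eq:gsmall}, for large $d$ the right-hand side is a contraction on the space of
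bounded continuous functions. Its fixed point satisfies
\begin{equation}\label{eq:e}
\sup_t\|e(t)\|\leq Kb/\Lambda .
\end{equation}
The process $\xi(t)=\xi^0(t)+e(t)$ is an adapted, stationary solution of \eqref{eq:sde}. So,
given $\phi$, the vector $\xi(0)$ has law $\pi_f$. Write $x(t)=C\xi(t)$. By the law of large
numbers, $\|\xi^0(0)\|^2/d\to\Tr\Sigma$ and $\|V\xi^0(0)\|^2/d\to\|V\|_\Sigma^2$ in
probability. Together with \eqref{eq:e}, this proves the last assertion of the lemma.

Expand $\phi=\sum_iG_i\psi_i$, where the $G_i$ are independent standard Gaussians and
$\sum_i\psi_i(x)\psi_i(y)=\calK(x,y)$. Almost surely, the series and its derivatives converge
locally uniformly. Put $y=a\xi(0)$. Let $J(t)$ be the fundamental matrix, from time $-t$ to
time $0$, of $\dot\zeta=(A_0+B\nabla^2g(x(\cdot))C)\zeta$, and define the response matrix
\[
\calR(t)=aJ(t)B,\qquad\|\calR(t)\|\leq Ke^{-ct}.
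\]
On $\{\calN<1\}$ the implicit function theorem gives
\begin{equation}\label{eq:dy}
\partial_iy:=\frac{\partial y}{\partial G_i}=\rho\int_0^\infty\calR(t)\,\nabla(\chi\psi_i)(x(-t))\,dt .
\end{equation}
By \eqref{eq:gradcov},
$\sum_i\|\nabla(\chi\psi_i)\|^2=\chi^2qd/b^2+\|\nabla\chi\|^2\leq K/\ell^2$. Minkowski's
inequality then yields
\begin{equation}\label{eq:hs}
b^{-2}\sum_i\|\partial_iy\|^2\leq\frac{K\rho^2}{\ell^4d}\leq K .
\end{equation}

\emph{Second step: integration by parts in the potential.} Let
$T=\sum_i\nabla\psi_i(y)^T\partial_iy$. We claim that
\begin{equation}\label{eq:skor}
\E\big[\mathbf 1_{\{\calN<1/2\}}(\phi(y)-T)^2\big]\leq K .
\end{equation}
Condition on $W$. Let $\Theta=\min(1,(2-2\calN)_+)$. The seminorm $\calN$ is a supremum of
linear functionals with variances $O(1/d)$, so $\sum_j(\partial_j\Theta)^2\leq K$. Define
$u_i=\Theta\,\psi_i(y)$ when $\calN<1$, and $u_i=0$ otherwise. These are bounded Lipschitz
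functions of $(G_j)$. The $L^2$ bound for the Gaussian divergence
\cite[Section 1.3]{Nualart} gives, for every integer $i_0$,
\[
\E\Big(\sum_{i\leq i_0}(G_iu_i-\partial_iu_i)\Big)^2\leq\E\sum_iu_i^2+\E\sum_{i,j}(\partial_ju_i)^2 .
\]
We have $\sum_i\psi_i^2=1$, and $\sum_i(\nabla\psi_i^Tw)^2=\|w\|^2/b^2$ for every vector
$w$. Therefore $\sum_iu_i^2\leq1$ and, by \eqref{eq:hs},
\[
\sum_{i,j}(\partial_ju_i)^2\leq2\sum_j(\partial_j\Theta)^2+2\Theta^2b^{-2}\sum_j\|\partial_jy\|^2\leq K .
\]
On $\{\calN<1/2\}$ the function $\Theta$ is locally equal to $1$, and
$\sum_{i\leq i_0}(G_iu_i-\partial_iu_i)$ converges to $\phi(y)-T$. Fatou's lemma gives
\eqref{eq:skor}.

Now insert \eqref{eq:dy} and \eqref{eq:gradcov} in the definition of $T$. With
$z=z(t)=(y-x(-t))/b$, and with $\chi$, $\nabla\chi$ evaluated at $x(-t)$,
\[
T=\frac\rho{b^2}\int_0^\infty\Big[\chi\tr\calR-\chi\,z^T\calR z-b\,z^T\calR\nabla\chi\Big]e^{-\|z\|^2/2}\,dt .
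\]
The last two terms contribute at most $K\rho/b^2=o(1)$. Setting $\omega(t)=\tr\calR(t)/d$,
we obtain
\begin{equation}\label{eq:T}
T=\frac\rho{\ell^2}\int_0^\infty\chi(x(-t))\,\omega(t)\,e^{-\|z(t)\|^2/2}\,dt+o(1).
\end{equation}
It remains to evaluate this integral. We write $t=s+\ell\tau$, and note that
$|\tau|\leq\Lambda$ implies $0<t\leq2s_*$.

\emph{Third step: the response.} Let $|\tau|\leq\Lambda$. The linear part of $\omega(t)$ is
\[
\Tr(ae^{tA_0}B)=\Tr\big((C+\ell a_0)e^{\ell\tau A_0}B\big)=\omega_0+\ell\tau\Tr(VB)+O(\ell^2\Lambda^2),
\]
and $\ell^2\Lambda^2=o(\ell)$. By variation of constants,
\[
\calR(t)-ae^{tA_0}B=\int_{-t}^0ae^{-uA_0}B\,\nabla^2g(x(u))\,CJ(u,-t)B\,du ,
\]
where $J(u,-t)=I+O(s_*)$ is the fundamental matrix from time $-t$ to time $u$. By
\eqref{eq:gsmall}, the norm of this difference is at most
$K\eta\Lambda^{-1}s_*(\|CB\|+s_*)$. In case I this is $o(1)$. In case II it is
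$O(\ell^{4/3})$. In case III it is $O(\ell/\Lambda)$, because $\eta s_*\leq\ell$. In all
three cases,
\begin{equation}\label{eq:omega}
\omega(s+\ell\tau)=\omega_0+\ell\tau\Tr(VB)+o(|\omega_0|),\qquad|\tau|\leq\Lambda .
\end{equation}

\emph{Fourth step: the past trajectory.} Let $z^0(t)=(a\xi^0(0)-x^0(-t))/b$. By
\eqref{eq:e}, $\|z(t)-z^0(t)\|\leq K/\Lambda$. We have
\[
e^{-sA_0}\xi^0(0)=\xi^0(-s)+\int_{-s}^0e^{-(s+u)A_0}\sigma\,dW(u).
\]
The relations $CA^j\sigma=0$ for $j<k$ imply, by induction, that $CA_0^j\sigma=0$ for $j<k$.
Thus $\|Ce^{-wA_0}\sigma\|\leq Kw^k$ for $0\leq w\leq1$. By the It\^o isometry and the choice
of $s_*$,
\[
\|a\xi^0(0)-(C+\ell a_0)\xi^0(-s)\|_{L^2}\leq K(s_*^{k+1/2}+\ell s_*^{1/2})\sqrt d=o(b).
\]
Stationarity now gives, uniformly in $t$,
\begin{equation}\label{eq:zeta}
\|z^0(t)\|_{L^2}=b^{-1}\big\|\ell a_0\xi^0(0)+x^0(0)-x^0(-\ell\tau)\big\|_{L^2}+o(1).
\end{equation}
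Since $\dot x^0=V\xi^0$, we have
$\|x^0(0)-x^0(-u)-uV\xi^0(0)\|_{L^2}\leq K|u|^{3/2}\sqrt d$. For $|\tau|\leq\Lambda$ we also
have $\ell^{1/2}|\tau|^{3/2}=o(1)$, and therefore
\begin{equation}\label{eq:near}
\|z^0(t)\|_{L^2}=\|a_0+\tau V\|_\Sigma+o(1),\qquad|\tau|\leq\Lambda .
\end{equation}
Furthermore, $\|x^0(0)-x^0(-u)\|_{L^2}\geq c\min(|u|,1)\sqrt d$ for all $u$. For small $|u|$
this follows from the same expansion. For the other values it holds because the covariance of
$\xi^0(|u|)$ given $\xi^0(0)$ increases with $|u|$ and is positive definite by
Assumption~\ref{as3}. As $1/\ell\geq\Lambda$, \eqref{eq:zeta} yields
\begin{equation}\label{eq:far}
\|z^0(t)\|_{L^2}\geq c\Lambda,\qquad|\tau|>\Lambda .
\end{equation}

Each of the vectors $z^0(t)$ and $x^0(-t)$ consists of $d$ independent copies of a centred
Gaussian vector in $\R^q$. Let $\Omega_t$ be the event that both of their norms lie within a
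factor $1\pm d^{-1/4}$ of the corresponding $L^2$ norms. By Gaussian concentration,
$\mathbb P(\Omega_t^c)\leq Ke^{-c\sqrt d}$. On $\Omega_t\cap\{\calN\leq1\}$ we have
$\chi(x(-t))=1$, and \eqref{eq:near} and \eqref{eq:far} hold with $\|z(t)\|$ on the left.
Consequently, on this event,
\begin{equation}\label{eq:kernel}
e^{-\|z(t)\|^2/2}=
\begin{cases}
e^{-\|a_0+\tau V\|_\Sigma^2/2}+o(1)\,e^{-c\tau^2},&|\tau|\leq\Lambda,\\[2pt]
O(e^{-c\Lambda^2}),&|\tau|>\Lambda .
\end{cases}
\end{equation}

\emph{Fifth step: conclusion.} In \eqref{eq:T} we have $\rho/\ell^2\leq\sqrt d$, and the
integrand is bounded by $Ke^{-ct}$. By Minkowski's integral inequality, the times at which
$\Omega_t$ fails cause an error of $L^2$ norm $O(\sqrt d\,e^{-c\sqrt d})=o(1)$. The other
times with $|\tau|>\Lambda$ contribute $O(\sqrt d\,e^{-c\Lambda^2})=o(1)$. Up to these
errors, \eqref{eq:omega} and \eqref{eq:kernel} give
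\[
T=\frac\rho\ell\int_{-\Lambda}^{\Lambda}\big(\omega_0+\ell\tau\Tr(VB)+o(|\omega_0|)\big)
\Big(e^{-\|a_0+\tau V\|_\Sigma^2/2}+o(1)e^{-c\tau^2}\Big)\,d\tau .
\]
Because $\langle a_0,V\rangle_\Sigma=0$, the function $\|a_0+\tau V\|_\Sigma$ is even in
$\tau$. So the leading term that is linear in $\tau$ integrates to zero. Since
$\ell=O(|\omega_0|)$, the right-hand side equals $\mu(1+o(1))$. Combining this with
\eqref{eq:skor} and $|\mu|\to\infty$ completes the proof.

\subsection{Proof of Lemma~\ref{lem:peaks}}\label{sec:proofpeaks}
We may suppose that there are exactly $n$ queries, at points $z_1,\dots,z_n$. Condition on
the seed and on the derivatives of $\phi$ of order at most $r$ at these points. These data
determine the answers and the output $Y$. Each $z_l$ is determined by the earlier data, so
Gaussian conditioning may be applied one query at a time. The conditional law of $\phi$ is
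therefore Gaussian, with pointwise variances at most $1$. Its mean is a linear combination of
derivatives of the kernel, and so has the form
\[
\bar\phi(y)=\sum_{l=1}^nP_l(y)\,e^{-\|y-z_l\|^2/(2b^2)},
\]
where the $P_l$ are polynomials of degree at most $r$.

Put $y_j=a_jY$ and $y_{ij}=(y_i+y_j)/2$. Outside an event of probability
$2M^2e^{-\Lambda^2/2}=o(1)$,
\begin{equation}\label{eq:post}
|\phi(y_{ij})-\bar\phi(y_{ij})|\leq\Lambda\qquad\text{for all }i,j .
\end{equation}
Assume that \eqref{eq:post} holds, that $\calN\leq1$ and that $Y\in\calS$. Consider the
$M\times M$ matrix $\Gamma$ with entries
\[
\Gamma_{ij}=e^{-\|y_i-y_j\|^2/(8b^2)}\,\bar\phi(y_{ij})
=\sum_{l=1}^nP_l(y_{ij})\,e^{-\|y_i-z_l\|^2/(4b^2)}\,e^{-\|y_j-z_l\|^2/(4b^2)} .
\]
The second equality is the parallelogram identity. All the $y_i$ lie in the subspace
$\{aY:a\in\R^{q\times N}\}$, whose dimension is at most $qN$. On that subspace, the
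polynomials of degree at most $r$ form a space of dimension at most $\binom{qN+r}{r}$. For
fixed $l$, every column of the $l$-th summand is obtained by evaluating such a polynomial at
the points $y_i$ and multiplying by the fixed weights $e^{-\|y_i-z_l\|^2/(4b^2)}$. Hence
\[
\operatorname{rank}\Gamma\leq\binom{qN+r}{r}\,n .
\]

On the other hand, $|\bar\phi(y_{ij})|\leq\Lambda\sqrt d+\Lambda\leq d$. By \eqref{eq:sep},
the off-diagonal entries in a row of $\Gamma$ have absolute sum at most
$Md\,e^{-\Lambda^2/8}<1$. If $|\phi(y_j)|\geq2\Lambda$, then $|\Gamma_{jj}|\geq\Lambda$. The
principal submatrix formed by these indices is strictly diagonally dominant, and so it is
invertible. The number of such indices is therefore at most $\operatorname{rank}\Gamma$,
which proves the lemma.

\end{document}
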